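# On Detecting Low-pass Graph Signals from a Bounded Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph signal processing methods for networks with hidden nodes often presume that the data are low-pass. Nguyen and Wai proposed a blind test of this property on stochastic block models. Their guarantee relies on a conjecture about bulk eigenvectors and leaves the required number $n$ of observed nodes implicit. We give a polynomial-time detector for which $n$ need only be proportional to a stable rank of the filter. For filters of sharpness $\eta$ on $N$ nodes, this means $n=O(1+\eta^4N)$. We assume no conjecture, no eigengap of the observed covariance and no bound on the noise level. If the average degree is at least $\log^4N$, the filter under the alternative need not be sharp. Conversely, every detector needs $n=\Omega(\eta^2\sqrt N)$ against such alternatives. A bounded number of nodes therefore becomes sufficient at sharpness $\eta\asymp N^{-1/4}$.

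## I. Introduction

In graph signal processing (GSP), network data are modeled as outputs of graph filters. On a large network only some nodes can be monitored, and methods have been designed to infer communities [3] or edges [4] from those nodes. Their guarantees require a low-pass filter, so one would like to test that property from the same data. We ask: *how many nodes must be observed to decide whether an unknown filter on an unknown graph is low-pass?*

Zhang, He and Wai [2] treated full observations by thresholding the $K$-means score of the leading covariance eigenvectors. Nguyen and Wai [1] extended this test to partial observations. Their main theorem, which is the best guarantee we know for this setting, assumes an eigengap of the observed covariance, small noise, sharp filters under both hypotheses, and a conjectured lower bound on the $K$-means score of bulk eigenvectors. It depends on $n$ through a QR factor that is only simulated, and they leave an explicit bound in $n$ as an open problem.

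Proving the conjecture would not by itself give such a bound. A vector can owe its large $K$-means score to a few coordinates, which a small sample would miss. Our contributions are:

- We give a detector that succeeds from $n=O(1+\eta^4N)$ random nodes at any noise level. The proof shows that a constant fraction of the entries of a delocalized bulk eigenvector stay away from any given $K^2$ values.
- We cover alternatives that are not sharp, including the high-pass filter simulated in [1].
- We prove a lower bound for all detectors that identifies when a bounded $n$ is possible.

Section II sets up the problem, Section III states the detector and the theorems, and Section IV works out two examples. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The $K$th largest eigenvalue of $B$ is $\beta_K(B)$, and ${\rm off}(B)$ is $B$ with its diagonal set to zero. For $B\in\mathbb R^{n\times n}$, let
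$$\|B\|_\square=\max_{x,y\in[-1,1]^n}x^\top By,\qquad \|B\|_{\rm sdp}=\max_{\|a_i\|_2,\|b_j\|_2\le1}\sum_{i,j}B_{ij}\langle a_i,b_j\rangle .$$

## II. Problem Statement

Let $G$ be a simple graph on $N$ nodes, with adjacency matrix $A$ and degree matrix $D={\rm diag}(d_i)$. Its normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has frequencies $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_1,\dots,v_N$. Indices $i>K$ form the *bulk*. For a filter $\mathcal H=h(L)$, we observe
$$y_{o,m}=E_o(\mathcal Hx_m+w_m),\qquad m=1,\dots,M.$$
Here $E_o$ selects a set $O$ of $n$ nodes, $x_m$ is a white excitation, and $w_m$ is white noise of variance $\sigma^2$. The covariance is $C_o=E_o\mathcal H^2E_o^\top+\sigma^2I$, and its estimate is $\widehat C_o=M^{-1}\sum_m y_{o,m}y_{o,m}^\top$.

**Definition 1.** The filter is *$K$-low-pass* if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$.

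**Problem 1** ([1]). From $K\ge2$ and the observations, decide between $\mathcal T_0$ (the filter is $K$-low-pass) and $\mathcal T_1$ (it is not). The graph, the filter, $O$ and $\sigma$ are unknown.

A constant added to $h^2$ acts as white noise, so we allow it to be discounted when measuring the filter.

**Definition 2.** For an offset $b\in[0,\min_{i>K}h(\lambda_i)^2]$, put $g_i=h(\lambda_i)^2-b$. Let $g_{(1)}\ge\dots\ge g_{(N)}$ be the sorted values of $|g_i|$, and suppose $g_{(1)}>0$. The *stable rank* and the *relative power* are
$$\kappa=\frac{\sum_ig_i^2}{g_{(1)}^2},\qquad \nu=1+\frac{N\,{\rm tr}(C_o)}{n\,g_{(1)}}.$$

The offset is used only in the analysis, and any admissible value may be chosen.

## III. Low-pass Detection from Few Nodes

Under $\mathcal T_0$, the $K$ lowest frequencies contribute to $C_o$ a nearly block-constant matrix with entries of order $g_{(1)}/N$. When $n\ll N$, the bulk can exceed this contribution in spectral norm, through the diagonal or a few large entries. We therefore discard the diagonal and measure the fit to a block matrix in $\|\cdot\|_{\rm sdp}$. The use of this norm follows [5], [6].

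> **Algorithm 1.** Input: the observations, $K$, a flatness bound $\gamma\ge1$, a threshold $\delta>0$, and a floor $\rho\ge0$ (by default $0$).
>
> 1. Set $\Gamma={\rm off}(\widehat C_o)$ and $s=\|\Gamma\|_{\rm sdp}/n^2$.
> 2. Let $\widehat P$ minimize $\|\Gamma-P\|_{\rm sdp}$ over $P\succeq0$ with $\max_iP_{ii}\le5K^2s$.
> 3. Cluster the rows of $\widehat P$ with $K$-means cost at most twice the optimum. Let $\Pi$ be the orthogonal projection onto the cluster indicators, and set $X=\Pi\widehat P\Pi$.
> 4. Output $\mathcal T_0$ if $\|\Gamma-X\|_{\rm sdp}<\delta sn^2$ and $\beta_K(X)\ge\max\{ns/(9\gamma),\rho\}$. Otherwise output $\mathcal T_1$.

Step 2 is a semidefinite program, and Step 3 can be done by trying every $K$ rows as centers. For fixed $K$, the time is polynomial in $n$ and $M$.

### A. Performance Analysis and Fundamental Limits

**H1.** $G\sim{\rm SBM}(N,K,r,p)$. That is, there are $K$ equal blocks, and edges appear independently with probability $p+r$ within blocks and $r$ between them. We assume $p\ge r>0$, $p+r\le1/2$, and $d:=N(p/K+r)\ge32\log N$.

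**H2.** Given the graph and the filter, $O$ is a uniformly random $n$-subset. Given all three, the vectors $(x_m,w_m/\sigma)$ are independent, centered and isotropic, with sub-Gaussian norm at most a fixed constant. If $\sigma=0$, the second component is omitted.

The next condition is imposed only where stated. For $b=0$ it is the filter assumption of [1].

**H3.** $g_{(K+1)}\le\eta^2g_{(K)}$ and $g_{(1)}\le\gamma g_{(K)}$.

**Theorem 1.** *There are positive constants $\delta,\eta_0,C_*,N_0$, depending only on $K$, $\gamma$ and the sub-Gaussian constant, with the following property. Assume H1, H2 and $N\ge N_0$. With probability at least $1-1/N$, the graph is such that, for every filter and offset with*
$$n\ge C_*\kappa,\tag{1}$$
*the statement below holds with probability at least $1-C_*\min\{\kappa/n,\,N^2/n^3\}$ over $O$.*

*If $M\ge3$ and*
$$M/\log M\ge C_*(\nu+\nu^2/n),\tag{2}$$
*then Algorithm 1 is correct with probability at least $1-1/M$ over the signals, in each of these cases:*

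- *(a) $\mathcal T_0$ holds, H3 holds with $\eta\le\eta_0$, and $\rho\le ng_{(K)}/(3N)$.*
- *(b) $\mathcal T_1$ holds and $d\ge\log^4N$.*
- *(c) $\mathcal T_1$ holds, H3 holds with $\eta\le\eta_0$, and $\rho\ge ng_{(1)}/(3\gamma N)$.*
- *(d) $\mathcal T_1$ holds and $\max_{i>K}g_i\le\eta_0^2g_{(1)}$.*

For $d\ge\log^4N$, take $\rho=0$. By (a) and (b), the detector accepts sharp low-pass filters and rejects *every* non-low-pass filter satisfying (1)–(2), without knowing the gain or the noise level. For sparser graphs, suppose we know $N$ and a number $g_*$ with $g_*\le g_{(K)}\le g_{(1)}\le\gamma g_*$. Then $\rho=ng_*/(3N)$ satisfies both (a) and (c).

We compare Theorem 1 with [1, Theorem 1].

- **Nodes.** H3 gives $\kappa\le K+\eta^4N$, so (1) can hold with $n$ independent of $N$. The threshold in [1] must exceed $(1225K^3\log N/(pn))^{1/2}$, while the score it is compared with never exceeds $K$. That theorem thus concerns a nonconstant detector only if $n\ge1225K\log N/p\ge1225N\log N/d$.
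- **Assumptions.** The eigengap assumption, the eigenvector conjecture, and the conditions on the QR factor and on $\sigma^2$ are all removed. In (b), so are sharpness and flatness.
- **Samples.** Without noise, and with an eigengap of the natural order $ng_{(K)}/N$, the condition in [1] is $M/\log M\gtrsim\nu^2$. Condition (2) gains a factor of order $\min\{\nu,n\}$.

In return, we change the detector, fix $K$, assume $p+r\le1/2$, and draw $O$ at random, as in the experiments of [1]. Our proof uses no result from [1]. In particular it avoids Lemma 1 there, which is proved for the $K$ lowest eigenvectors but applied to bulk ones.

The next result shows that some growth of $n$ with $\eta^4N$ is unavoidable, however many samples are available.

**Theorem 2.** *Assume H2 with Gaussian signals and $N\ge2K$. Suppose that $G$ has distinct frequencies, as in [1], [2]. Consider any detector, even one that knows $G$, $O$ and $\sigma$. Take $b=0$ and $\eta\in(0,1)$.*

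- *(a) There are a $K$-low-pass filter satisfying H3 with $\gamma=1$ and a non-low-pass filter, both with $\kappa\le K+1+\eta^4N$, on which the error probabilities sum to at least $1-36n/(\eta^2\sqrt N)$.*
- *(b) Assume H1 with $p=r$ and $d=N^{o(1)}$. Fix $n$ and $\zeta\in(0,1/4)$, and let $\eta\ge N^{-1/4+\zeta}$. Outside a set of graphs of probability $o(1)$, both filters can be chosen to satisfy H3 with $\gamma=2$, with errors summing to at least $1-o(1)$.*
- *(c) For the projections onto the $K$ and the $K-1$ lowest frequencies, the errors sum to at least $1-n\sqrt M/(N\sigma^2)$.*

For the filters in (a), a bounded number of nodes thus suffices when $\eta=O(N^{-1/4})$ and $d\ge\log^4N$, and is useless when $\eta N^{1/4}\to\infty$. By (b), the exponent $1/4$ is also optimal within the filter class of [1]. By (c), for bounded $n$ the dependence of (2) on the noise is optimal up to the logarithm.

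## IV. Examples

### A. Diffusion Filters

Let $\mathcal H=(I-L)^t$ with $t$ fixed. By Lemma 1 below, this filter is $K$-low-pass and satisfies H3 with $b=0$, $\gamma=O(1)$ and $\eta=O(d^{-t/2})$. Hence $n=O(1+N/d^{2t})$ nodes suffice for any fixed confidence. This number is bounded once $d\ge N^{1/(2t)}$.

### B. Heat Kernels

The experiments in [1] compare $e^{-\tau L}$ with $e^{\tau L}$ for fixed $\tau>0$. The theorem there does not cover $e^{\tau L}$, whose $K+1$ largest responses have ratios tending to one.

Take $b=\min_{i>K}h(\lambda_i)^2$. For both filters, Lemma 1 gives $|g_i|\asymp1$ for $i\le K$ and $g_i=O(d^{-1/2})$ in the bulk, so $\kappa=O(N/d)$. By Theorem 1(a) and (d) with $\rho=0$, they can be distinguished from $n=O(N/d)$ nodes throughout the range of H1. At that size, the observed subgraph has bounded expected degree.

**Conclusions.** The number of nodes needed for blind low-pass detection is controlled by the stable rank of the filter. Our bounds place it between the orders $\sqrt\kappa$ and $\kappa$, and closing this gap remains open. So does extending Theorem 1(b) to $d<\log^4N$. We have not optimized the constants or run simulations.

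## Appendix A: Proof of Theorem 1

**Additional Notations.** Let $Z\in\{0,1\}^{N\times K}$ be the block membership matrix. Put
$$\bar A=Z(pI+r\mathbf 1\mathbf 1^\top)Z^\top,\quad W=\frac{A-\bar A}{\sqrt d},\quad \mu_i=1-\lambda_i,\quad\theta=d^{2/5},\quad\omega=\min\Big\{\frac\kappa n,\frac{N^2}{n^3}\Big\}.$$
Note that $\omega\ge1/n$. A unit vector $v$ is *$a$-spread* if its entries of modulus at most $\theta/\sqrt N$ have squared sum at least $a^2$. Constants $c,C,C_0,C_1,C_2$ depend only on $K$ and the sub-Gaussian constant, and $N$ is large throughout. We use
$$\|B\|_\square\le\|B\|_{\rm sdp}\le\min\{2\|B\|_\square,\ n\|B\|_2\},\qquad|\langle P,B\rangle|\le\max_iP_{ii}\,\|B\|_{\rm sdp}\quad(P\succeq0).\tag{3}$$
The factor $2$ is Grothendieck's inequality, and the other bounds follow from the definitions.

Fix a graph satisfying Lemmas 1 and 3, and also Lemma 2 if $d\ge\log^4N$. The parameter $a$ of Lemma 3 is chosen below. Such graphs have probability at least $1-1/N$. By homogeneity, we take $g_{(1)}=1$ and multiply $C_o,\widehat C_o,\Gamma,\rho$ by $N$.

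Let $\tilde v_i=\sqrt NE_ov_i$ and $[z_1,\dots,z_K]=\sqrt KE_oZ\Omega$, with $\Omega$ from Lemma 1. By Lemma 4(iii), we may assume that every block contains between $n/(2K)$ and $2n/K$ observed nodes. The $z_i$ are block-constant, and their Gram matrix then has spectrum in $[n/2,2n]$.

For fixed $\varepsilon\in(0,1)$, Lemma 5 gives $s\le C$ and
$$\Gamma=P+\sum_{i>K,\ g_i>\varepsilon}g_i\tilde v_i\tilde v_i^\top+E,\qquad P=\sum_{i\le K,\ |g_i|>\varepsilon}g_iz_iz_i^\top,\qquad\|E\|_{\rm sdp}\le C_1\varepsilon n^2.\tag{4}$$
We use (4) for three values of $\varepsilon$, all independent of the filter, and choose $C_*$ and $N_0$ last. The exceptional sets $O$ have total probability at most $C_*\omega$.

Suppose that the bulk sum in (4) is empty and $C_1\varepsilon\le1/(20K)$. Then some coefficient of $P$ has modulus one, so $n/2\le\|P\|_2\le2n$. A unit eigenvector attaining this norm is block-constant, so its entries have modulus at most $\sqrt{2K/n}$. Thus $n^2/(4K)\le\|P\|_{\rm sdp}\le2n^2$, and
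$$1/(5K)\le s\le3.\tag{5}$$

**The null hypothesis.** Let $\delta>0$ be given, and apply (4) with a small $\varepsilon=\eta_0^2<1/\gamma$. The bulk sum is empty, $P\succeq0$, and $\beta_K(P)\ge ng_{(K)}/2$. By (5), $P_{ii}\le K\le5K^2s$, so $P$ is feasible in Step 2. Hence $\|\widehat P-P\|_{\rm sdp}\le2C_1\varepsilon n^2$, and (3) gives
$$\|\widehat P-P\|_{\rm F}^2=\langle\widehat P,\widehat P-P\rangle-\langle P,\widehat P-P\rangle\le C\varepsilon n^2 .$$
Since $P$ has at most $K$ distinct rows,
$$\|\widehat P-X\|_{\rm F}\le2\|\widehat P-\Pi\widehat P\|_{\rm F}\le2\sqrt2\,\|\widehat P-P\|_{\rm F}.$$
It follows that $\|X-P\|_2\le C\eta_0n$ and $\|\Gamma-X\|_{\rm sdp}\le C\eta_0n^2$. If $\eta_0$ is small in terms of $\delta,K,\gamma$, the residual is below $\delta sn^2$. Weyl's inequality also gives
$$\beta_K(X)\ge ng_{(K)}/3\ge\max\{ns/(9\gamma),\rho\}.$$
This proves (a).

**The alternative hypothesis.** Put $c_1=1/(45K\gamma)$. We first show that rank deficiency forces rejection.

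*Claim.* There is a constant $t>0$ with the following property. Suppose $\Gamma=B+E'$, where $\|E'\|_{\rm sdp}\le tn^2$ and $w^\top Bw\le0$ on a subspace of codimension at most $K-1$. If $\delta\le t$ and $\max\{ns/(9\gamma),\rho\}\ge c_1n$, then the output is $\mathcal T_1$.

Suppose instead that the output is $\mathcal T_0$. Then $X\succeq0$ has rank $K$ and $\beta_K(X)\ge c_1n$, so its range contains a unit vector $w$ of that subspace. Write $w=Xw'$ with $\|w'\|_2\le1/(c_1n)$. The entries of $X$ are averages of entries of $\widehat P$, so they are bounded by $C$. Thus $\|w\|_\infty\le C/(c_1\sqrt n)$, and
$$c_1n\le w^\top Xw\le\|w\|_\infty^2\big(\|E'\|_{\rm sdp}+\|\Gamma-X\|_{\rm sdp}\big)\le Ctn/c_1^2 .$$
This is false for small $t$, which proves the claim.

Now choose constants in the following order:

- $\varepsilon_1<1$ with $C_1\varepsilon_1\le\min\{t/2,1/(20K)\}$;
- $a\le1$ with $9a^2\le t/2$, and then $\varepsilon_*=\varepsilon_*(a)$ from Lemma 3;
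- $\varepsilon_2\le\varepsilon_1$ with $C_1\varepsilon_2\le\varepsilon_1\varepsilon_*^4/8$;
- $\delta\le t$ so small that $\delta s\le\varepsilon_1\varepsilon_*^4/8$, which is possible since $s\le C$;
- $\eta_0$ as required under the null hypothesis, with $\eta_0^2\le\varepsilon_1$.

*Case 1: $g_i\le\varepsilon_1$ throughout the bulk.* Apply (4) with $\varepsilon_1$. Under $\mathcal T_1$ we have $\min_{i\le K}g_i\le\varepsilon_1$, so $P$ has at most $K-1$ positive coefficients. By (5), the claim applies with $B=P$, and the output is $\mathcal T_1$.

*Case 2: some bulk index $j$ has $g_j>\varepsilon_1$ and $v_j$ is $a$-spread.* By Lemmas 3 and 4(iii), simultaneously for all choices of $K^2$ real numbers, at least $\varepsilon_*n/2$ entries of $\tilde v_j$ are farther than $\varepsilon_*$ from all of them.

Intersect the true blocks with the clusters of Step 3, obtaining at most $K^2$ cells. The $\ell_1$ distance from $\tilde v_j$ to the vectors that are constant on cells is at least $\varepsilon_*^2n/2$. By duality, some $x\in[-1,1]^n$ sums to zero on every cell and satisfies $x^\top\tilde v_j\ge\varepsilon_*^2n/2$.

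Apply (4) with $\varepsilon_2$. We have $Px=Xx=0$, and all bulk coefficients are nonnegative. Therefore
$$\|\Gamma-X\|_{\rm sdp}\ge x^\top(\Gamma-X)x\ge(\varepsilon_1\varepsilon_*^4/4-C_1\varepsilon_2)n^2\ge\delta sn^2,$$
and the output is $\mathcal T_1$.

Case 1 proves (d). If $d\ge\log^4N$, Lemma 2 shows that every bulk eigenvector is $1$-spread, so the two cases prove (b). One case remains for (c).

*Case 3: some bulk index $j$ has $g_j>\varepsilon_1$ and $v_j$ is not $a$-spread.* At most $N/\theta^2$ entries of $v_j$ exceed $\theta/\sqrt N$ in modulus. Hence $\|v_j\|_1\le(a+1/\theta)\sqrt N\le2a\sqrt N$. Lemma 4(iii) gives $\|\tilde v_j\|_1\le3an$, so $\|g_j\tilde v_j\tilde v_j^\top\|_{\rm sdp}\le tn^2/2$.

By H3, decomposition (4) with $\varepsilon_1$ has at most $K$ rank-one terms. Moving the $j$th into the error leaves a matrix of rank at most $K-1$. Since $\rho\ge n/(3\gamma)\ge c_1n$, the claim applies. ∎

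### Technical Lemmas

**Lemma 1.** *Under H1, the event $\mathcal E$ that $\|W\|_2\le C_0$ and $d/2\le d_i\le2d$ for all $i$ has probability at least $1-N^{-2}$. On $\mathcal E$:*

- *$\sum_i(d_i/d-1)^2\le CN/d$;*
- *$\mu_i\ge c$ for $i\le K$, and $|\mu_i|\le2C_0/\sqrt d$ for $i>K$;*
- *$\|[v_1,\dots,v_K]-\sqrt{K/N}\,Z\Omega\|_{\rm F}\le C/\sqrt d$ for some orthogonal $\Omega$.*

*Proof.* By [7, Theorem 5.2], if edges are independent with probabilities at most $\bar d/N$ and $\bar d\ge\log N$, then $\|A-\mathbb EA\|_2\le C\sqrt{\bar d}$ with probability at least $1-N^{-3}$. Use $\bar d=Kd$ and $\|\mathbb EA-\bar A\|_2\le1$. By Chernoff's bound, the degree condition fails with probability at most $2Ne^{-d/9}$.

The first item follows from $(d_i-d)_i=\sqrt d\,W\mathbf 1$. The nonzero eigenvalues of $\bar A$ are $d$ and, with multiplicity $K-1$, $Np/K\ge d/(K+1)$. So $I-L$ is within $2C_0/\sqrt d$ of the rank-$K$ matrix $D^{-1/2}\bar AD^{-1/2}$, whose nonzero eigenvalues are at least $1/(2K+2)$. Weyl's inequality gives the second item. The third follows from the Davis–Kahan theorem, since the first gives $\|(\sqrt dD^{-1/2}-I)\sqrt{K/N}Z\|_{\rm F}\le C/\sqrt d$. ∎

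The next proof adapts the resolvent bootstrap used for adjacency matrices in [8], [9]. Here deleting a node also changes the degrees of its neighbors, and we must control that effect.

**Lemma 2.** *Assume H1 and $d\ge\log^4N$. On $\mathcal E$, outside an event of probability $N^{-2}$, every unit bulk eigenvector satisfies $\|v\|_\infty^2\le C\log^3N/N$.*

*Proof.* Let $\ell=\log N$. For real $|\alpha|\le2C_0$ and $\zeta\in[\ell^3/N,1]$, put
$$T=A/\sqrt d-\alpha D/d,\qquad R=(T-{\rm i}\zeta)^{-1}.$$
Fix a node $i$. Let $T',R'$ be the same matrices for $G-i$, with degrees recomputed and $d$ unchanged. Let $R''$ be the resolvent of $T$ with row and column $i$ removed. Put $x=(A_{ik}/\sqrt d)_{k\ne i}$ and $\Delta=(\alpha/d)\,{\rm diag}(A_{ik})_{k\ne i}$. That minor of $T$ equals $T'-\Delta$, so
$$R''-R'=R'\Delta R''=R''\Delta R'.\tag{6}$$
Let $\Lambda$ be a constant chosen below. Implicit constants in Steps 1 and 2 may depend on it.

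*Step 1: fluctuations.* Condition on $G-i$. Suppose that its degrees are at most $2d$, that the corresponding minor of $W$ has norm at most $C_0$, and that the entries of $R'$ are bounded by $\Lambda$. Put $s_{ik}=\bar A_{ik}(1-\bar A_{ik})/d\le K/N$. We show that, with probability at least $1-N^{-10}$,
$$\|R'x\|_\infty+\Big|x^\top R'x-\sum_{k\ne i}s_{ik}R'_{kk}\Big|+|d_i/d-1|=O(\ell^{-1/2}).\tag{7}$$

The Ward identity gives $\sum_l|R'_{kl}|^2={\rm Im}\,R'_{kk}/\zeta\le\Lambda N/\ell^3$. Let $\bar x=\mathbb Ex$, and let $y$ be the uniform probability vector on the other nodes of the block of $i$. Then $\bar x=(T'-{\rm i}\zeta)y+e$ with $\|e\|_2=O(N^{-1/2})$, so $R'\bar x=y+R'e$. Consequently
$$\|R'\bar x\|_\infty=O(\ell^{-3/2}),\qquad \bar x^\top R'\bar x=\bar x^\top y+(R'\bar x)^\top e=O(\ell^{-3/2}).$$

The entries of $\xi=x-\bar x$ are independent and centered, with variances $s_{ik}$ and moduli at most $\ell^{-2}$. By Bernstein's inequality, any fixed $u$ satisfies
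$$|u^\top\xi|\le C\big(\sqrt{\ell/N}\,\|u\|_2+\|u\|_\infty/\ell\big)$$
with probability at least $1-N^{-20}$. So $\xi^\top R'\bar x$, the entries of $R'\xi$, and the partial sums $Y_k=\sum_{l<k}R'_{kl}\xi_l$ are all $O(1/\ell)$.

The off-diagonal part of $\xi^\top R'\xi$ is $2\sum_k\xi_kY_k$. Replace $Y_k$ by zero whenever it exceeds the bound just obtained. This gives a martingale with increments $O(\ell^{-3})$ and total conditional variance $O(\ell^{-2})$. By Freedman's inequality, it is $O(\ell^{-1/2})$ with probability at least $1-N^{-20}$. Finally, Bernstein's inequality bounds $\sum_k(\xi_k^2-s_{ik})R'_{kk}$ and $d_i/d-1$ by $O(\sqrt{\ell/d})$ with the same probability. This proves (7).

Take a union bound over $i$, a $1/N$-grid of $\alpha$, and an $N^{-3}$-grid of $\zeta$ containing $1$. The rest of the proof is deterministic.

*Step 2: self-improvement.* Let $\Phi$ be the maximum, over $i$, of $|R_{ii}|$ and the moduli of the entries of $R'$. Let $\Psi$ be the maximum, over $i$, of the absolute row sums of $R'\Delta$. We show that at every grid point
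$$\Phi\le\Lambda,\ \Psi\le\tfrac12\quad\Longrightarrow\quad\Phi\le\Lambda/2,\ \Psi\le\tfrac14.\tag{8}$$

By (6) and (7), $\|R''x\|_\infty\le2\|R'x\|_\infty=o(1)$. For $k,l\ne i$, the Schur complement formulas are
$$R_{ik}=-R_{ii}(R''x)_k,\qquad R_{kl}=R''_{kl}+R_{ii}(R''x)_k(R''x)_l,\qquad -R_{ii}^{-1}=\alpha d_i/d+{\rm i}\zeta+x^\top R''x.$$
The first, used for every $i$, shows that all off-diagonal entries of $R$ are $o(1)$. The second shows that $R''=R+o(1)$ entrywise. Since $\Delta$ has at most $2d$ nonzero entries, each $O(1/d)$, the absolute row sums of $R''\Delta$ are $o(1)$. By (6), $R'=R+o(1)$ entrywise, and hence $\Psi=o(1)$. Moreover,
$$x^\top(R''-R')x=(R'x)^\top\Delta R''x=o(1).$$

Let $m\in\mathbb C^K$ collect the block averages of the $R_{kk}$, and put $z=\alpha+{\rm i}\zeta$. For $i$ in block $k$, the third Schur formula and (7) give
$$R_{ii}\big(z+(Sm)_k\big)=-1+o(1),\qquad S=\frac N{Kd}\big(p(1-p-2r)I+r(1-r)\mathbf 1\mathbf 1^\top\big).$$
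Averaging over the block gives the same equation with $m_k$ in place of $R_{ii}$. In particular, $R_{ii}=(1+o(1))m_k$. By H1, $1-p-2r\ge1/4$, so
$$\frac{\|m\|_2^2}{4(K+1)}\le m^*Sm\le\sum_k|m_k||(Sm)_k|\le2K+|z|\sqrt K\|m\|_2 .$$
Thus $\|m\|_2\le C_2$, with $C_2$ independent of $\Lambda$. Taking $\Lambda=2C_2+2$ proves (8).

*Step 3: conclusion.* At $\zeta=1$, all resolvents have norm at most one, so $\Phi\le1$ and $\Psi\le C/\sqrt d$. One grid step in $\zeta$ changes $\Phi$ and $\Psi$ by $O(1/N)$. Therefore (8) propagates down to a grid point $\zeta\le2\ell^3/N$.

Let $(I-L)v=\mu v$ with $v$ a unit bulk eigenvector, and put $f=\sqrt dD^{-1/2}v$. Then $Af=\mu Df$. For the grid point $\alpha$ nearest to $\mu\sqrt d$, we have $\|(T-{\rm i}\zeta)f\|_2\le C\zeta$. Writing $f=R(T-{\rm i}\zeta)f$ and using the Ward identity gives $|f_i|\le C\zeta\sqrt{\Lambda/\zeta}\le C\sqrt\zeta$. ∎

The next lemma is what allows $n$ to stay bounded. Working modulo the span of a few exceptional columns is an idea from [10]. For the second eigenvector of a dense random graph, related lower bounds on entries appear in [11].

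**Lemma 3.** *Assume H1. For each fixed $a\in(0,1]$ there is $\varepsilon_*>0$, depending only on $a$ and $K$, such that the following holds on $\mathcal E$ outside an event of probability $e^{-N}$. For every $a$-spread unit bulk eigenvector $v$ and any $K^2$ real numbers, more than $\varepsilon_*N$ entries of $\sqrt Nv$ are farther than $\varepsilon_*$ from all of these numbers.*

*Proof.* Write $\varepsilon=\varepsilon_*\le a/4$. Constants $C$ in this proof do not depend on $\varepsilon$ or $a$. Suppose that $v$, with $(I-L)v=\mu v$, violates the conclusion.

*Step 1: removing large entries.* Let $J$ be the set where $\sqrt N|v_i|>\theta$, and let $U$ be its complement. Then $|J|\le N/\theta^2=o(N)$. Put $u=\sqrt Nv_U$ and $f=\sqrt{Nd}\,D^{-1/2}v$. By Lemma 1, both $f_U$ and $(Df/d)_U$ are within $C\theta\sqrt{N/d}=o(\sqrt N)$ of $u$.

Consider the rows $U$ of $Af=\mu Df$. They show that $W_{UU}u-\mu\sqrt d\,u$ is within $o(\sqrt N)$ of the space $\mathcal F$ spanned by the columns of $A_{UJ}$ and $Z_U$. This space has dimension $o(N)$.

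*Step 2: discretization.* If an entry of $u$ is within $\varepsilon$ of one of the given numbers, replace it by that number. Then round all entries to $\varepsilon\mathbb Z$. The resulting vector $w$ satisfies $\|w-u\|_\infty\le2\varepsilon$, and so
$$\|w\|_\infty\le2\theta,\qquad a\sqrt N/2\le\|w\|_2\le2\sqrt N.$$
Outside at most $\varepsilon N$ exceptional coordinates, $w$ takes at most $K^2$ values.

We count the pairs $(J,w)$ with these properties. There are at most $(K^2+2)^N$ labelings of the nodes and $e^{o(N)}$ choices of the $K^2$ values. For small $\varepsilon$, the volume bound for lattice points in a ball gives at most $(C\varepsilon^{-3/2})^{\lceil\varepsilon N\rceil}\le2^N$ choices of the exceptional entries.

Also round $\mu\sqrt d$ to $\varepsilon\mathbb Z$, and take an $\varepsilon\sqrt N$-net of the ball of radius $C\sqrt N$ in $\mathcal F$. This adds a factor $e^{o(N)}$. Hence a violation implies
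$$\|W_{UU}w-y\|_2\le C\varepsilon\sqrt N\tag{9}$$
for one of at most $C^N$ triples $(J,w,y)$, where $(J,w)$ is deterministic and $y$ is a function of $A_{UJ}$.

*Step 3: small-ball probability.* Fix a triple. Some block carries at least a $1/K$ share of $\|w\|_2^2$. Split its nodes in $U$ into sets $U_1,U_2$, each of size at least $N/(3K)$, with $\|w_{U_2}\|_2^2\ge a^2N/(8K)$. Condition on all edges except those between $U_1$ and $U_2$.

The coordinates of $W_{UU}w-y$ in $U_1$ are now independent. Each is a constant plus a sum of independent centered terms bounded by $2\theta/\sqrt d=o(1)$. Since $p+r\ge d/N$, its variance is
$$(p+r)(1-p-r)\|w_{U_2}\|_2^2/d\ge a^2/(16K).$$
Under (9), at least half of these coordinates have modulus at most $C\varepsilon$. By the Berry–Esseen theorem, each does so with probability at most $C\varepsilon/a$. Thus (9) has probability at most $2^N(C\varepsilon/a)^{N/(6K)}$. For small $\varepsilon$, the sum over all triples is at most $e^{-N}$. ∎

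**Lemma 4.** *Let $O$ be a uniform $n$-subset and $\varepsilon\in(0,1)$. Let $F$ be a fixed symmetric matrix with $\|F\|_2\le1$ and $\|F\|_{\rm F}^2\le\kappa$, where $\kappa\ge1$ and $n\ge2\kappa/\varepsilon^2$. Each statement below fails with probability at most $C_\varepsilon\omega$.*

- *(i) $N\|{\rm off}(F_{OO})\|_{\rm sdp}\le C(\|F\|_2+\varepsilon)n^2$.*
- *(ii) If $F$ has nuclear norm at most $\kappa/\varepsilon$, then $N\sum_{i\in O}|F_{ii}|\le\varepsilon n^2$.*
- *(iii) For a fixed $u$ with $\|u\|_2\le1$, we have $\sqrt N\|u_O\|_1\le(\|u\|_1/\sqrt N+\varepsilon)n$. Moreover, for every interval, the fractions of entries of $u_O$ and of $u$ in it differ by at most $\varepsilon$.*

*Proof.* (i) Put $B=N\,{\rm off}(F_{OO})$ and $\varphi(O)=\|B\|_\square$, which is increasing in $O$. We use [12, Theorem 1.5] in the following form. If $H$ is $N\times N$ with zero diagonal, and $Q$ contains each index independently with probability $q$, then
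$$\mathbb E\|H_{QQ}\|_\square\le C\big(q^2\|H\|_\square+q^{3/2}\sqrt N\|H\|_{\rm F}\big).$$
Take $q=n/N$ and $H=N\,{\rm off}(F)$. Since $\mathbb P(|Q|\ge n)\ge1/2$, monotonicity gives $\mathbb E\varphi(O)\le C(\|F\|_2n^2+n^{3/2}\sqrt\kappa)$.

The chain that swaps a random element of $O$ with a random non-element has spectral gap $N/(n(N-n))\ge1/n$ [13]. Its Poincaré inequality and monotonicity give
$${\rm Var}\,\varphi\le\mathbb E\sum_{i\in O}\big(\varphi(O)-\varphi(O\setminus\{i\})\big)^2 .$$
If $x,y$ attain $\varphi(O)$, the $i$th difference is at most $|(Bx)_i|+|(By)_i|$. Using $\|B\|_2\le2N$ and $\mathbb E\|B\|_{\rm F}^2\le n^2\kappa$, we obtain
$${\rm Var}\,\varphi\le4n\,\mathbb E\|B\|_2^2\le16n^4\omega.$$
Chebyshev's inequality and (3) finish the proof of (i).

(ii) The sum has mean at most $n\kappa/\varepsilon\le\varepsilon n^2/2$ and variance at most $nN\kappa\le nN^2$. Markov's and Chebyshev's inequalities give the two terms in $\omega$.

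(iii) The sum $\sqrt N\|u_O\|_1$ has mean $n\|u\|_1/\sqrt N$ and variance at most $n$. For intervals, apply Chebyshev's inequality to the open and closed half-lines at $O(1/\varepsilon)$ quantiles of the entries of $u$. ∎

**Lemma 5.** *Assume H2 and $\mathcal E$, and fix $\varepsilon\in(0,1)$. If $C_*$ and $N$ are large in terms of $\varepsilon$, then (1)–(2) imply (4) and $s\le C$. The exceptions have probability at most $C_\varepsilon\omega$ over $O$ and $1/M$ over the signals. The latter event does not depend on $\varepsilon$.*

*Proof.* Let $F=\sum_ig_iv_iv_i^\top$. In our normalization, ${\rm off}(C_o)=N\,{\rm off}(F_{OO})$. By Lemma 4(i), this matrix has $\|\cdot\|_{\rm sdp}$ norm at most $Cn^2$.

Split $F=F_1+F_2$, where $F_1$ contains the terms with $|g_i|>\varepsilon$. Then $\|F_2\|_2\le\varepsilon$, and $F_1$ has nuclear norm at most $\kappa/\varepsilon$. Lemma 4(i) for $F_2$ and Lemma 4(ii) for $F_1$ give
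$$\Big\|{\rm off}(C_o)-\sum_{|g_i|>\varepsilon}g_i\tilde v_i\tilde v_i^\top\Big\|_{\rm sdp}\le C\varepsilon n^2 .$$
For $i\le K$, Lemmas 1 and 4(iii) give $\|\tilde v_i-z_i\|_1\le2\varepsilon n$, and $\|z_i\|_1\le\sqrt Kn$. Replacing $\tilde v_i$ by $z_i$ therefore costs at most $C\varepsilon n^2$.

It remains to replace $C_o$ by $\widehat C_o$. By [14, Theorem 1.4], if $Y$ has $M$ independent isotropic sub-Gaussian rows, then with probability at least $1-1/M$,
$$\sup_{u\in\mathcal U}\big|\|Yu\|_2-\sqrt M\|u\|_2\big|\le C\big({\rm w}(\mathcal U)+\sqrt{\log M}\,{\rm rad}(\mathcal U)\big).$$
Here $\mathcal U$ is a bounded set, ${\rm w}$ is its Gaussian width, and ${\rm rad}$ is the largest norm of its elements. Use the rows $(x_m,w_m/\sigma)$ and
$$\mathcal U=\{\sqrt N(\mathcal HE_o^\top x,\ \sigma E_o^\top x):x\in[-1,1]^n\}.$$
Since ${\rm tr}(C_o)\le n\nu$, we have ${\rm rad}(\mathcal U)^2\le Cn^2+n\nu$ and ${\rm w}(\mathcal U)\le\sum_i(C_o)_{ii}^{1/2}\le n\sqrt\nu$. As $\nu\ge1$, it follows that
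$$\sup_{x\in[-1,1]^n}|x^\top(\widehat C_o-C_o)x|\le Cn^2\Big(\sqrt{\frac{(\nu+\nu^2/n)\log M}M}+\frac{\nu\log M}M\Big)\le\varepsilon n^2 .$$
Polarization gives $\|\widehat C_o-C_o\|_\square\le2\varepsilon n^2$. Averaging over random signs shows that $\sum_i|B_{ii}|\le\|B\|_\square$ for every $B$, so removing the diagonal at most doubles this norm. Both conclusions now follow from (3). ∎

## Appendix B: Proof of Theorem 2

The frequencies are distinct, so any nonnegative numbers $g_i$ equal $h(\lambda_i)^2$ for some polynomial $h$. For two priors on filters, the average errors of a detector sum to at least one minus the total variation distance between the laws of its data. Some filter in each prior attains at least the average error.

(a) Let $(t_i)_{i>K}$ be independent with density $2\sin^2(\pi t)$ on $[0,1]$. Under $\mathcal T_0$, set $g_i=1$ for $i\le K$ and $g_i=\eta^2(1+t_i)/8$ for $i>K$. Under $\mathcal T_1$, also add $1$ to $g_j$ for an independent uniform bulk index $j$. These filters lie in the stated classes.

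Fix $O$. The data depend on the bulk coefficients only through the linear map
$$\mathcal L(g)=\sum_{i>K}g_iE_ov_iv_i^\top E_o^\top,$$
which has rank at most $n^2$. Let $Q$ be the orthogonal projection onto $(\ker\mathcal L)^\perp$. Then $\mathcal Le_j=\mathcal LQe_j$ and $\mathbb E_j\|Qe_j\|_2^2\le n^2/(N-K)$. So adding $1$ to $g_j$ has the same effect on $C_o$ as translating $t$ by $u_j=8Qe_j/\eta^2$.

Let $\psi$ be the square root of the density of $t$, extended by zero. It is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi$. Therefore
$${\rm TV}(t,t+u)\le\|\psi-\psi(\cdot-u)\|_{L^2}\le\|u\cdot\nabla\psi\|_{L^2}=\pi\|u\|_2 .$$
Averaging over $j$ and $O$ bounds the distance between the data laws by $8\pi n/(\eta^2\sqrt{N-K})\le36n/(\eta^2\sqrt N)$, for every $M$.

(b) Let $k$ be the largest odd integer with $d^k\le N^{1-\zeta}$. Then $k\to\infty$, $k=o(\log N)$, and $d^k=N^{1-\zeta-o(1)}$. In the alternative prior of (a), subtract $\mu_i^k$ from every $g_i$.

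On $\mathcal E$, the bulk coefficients change by at most $N^{-1/2+\zeta/2+o(1)}=o(\eta^2)$, so they stay positive. Since $\mu_1=1$, we get $g_1=0$. For $p=r$, the proof of Lemma 1 gives $0<\mu_i\le2/(K+1)+o(1)$ for $2\le i\le K$, so these coefficients become $1-o(1)$. Also $1\le g_j\le5/4+o(1)$, and the other bulk coefficients are at most $\eta^2/2$. The new filter is therefore not low-pass, and it satisfies H3 with $\gamma=2$.

This modification subtracts $E_o(I-L)^kE_o^\top$ from $C_o$. It suffices to show that this matrix is zero with probability $1-o(1)$. A nonzero off-diagonal entry requires two observed nodes within distance $k$. On $\mathcal E$, this has probability at most $n^2(2d)^{k+1}/(N-1)=o(1)$. A nonzero diagonal entry requires a closed walk of odd length $k$. Such a walk contains a path from an observed node to a cycle, with at most $k$ edges in the path and cycle together. The expected number of these subgraphs is at most $nk^2(Kd)^k/N=o(1)$. By Markov's inequality, the probability over $O$ is $o(1)$ outside a set of graphs of probability $o(1)$. The distance bound from (a) is also $o(1)$, which proves (b).

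(c) Given $O$, the two covariances dominate $\sigma^2I$ and differ by $uu^\top$, where $u=E_ov_K$. The Kullback–Leibler divergence of the first data law from the second is $\frac M2(q-\log(1+q))\le Mq^2/4$ for some $0\le q\le\|u\|_2^2/\sigma^2$. Pinsker's inequality and $\mathbb E\|u\|_2^2=n/N$ complete the proof. ∎
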